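\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DL}{\mathcal{DL}_{\mathbf{D}}^{4,\!\times}}
\newcommand{\flqsr}{\mathsf{4LQS^R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\Cons}{\textit{Consistency}}
\newcommand{\Ans}{\textit{HOCQA}$^{\gamma}$}

\title{A short correctness proof for the KE$^{\gamma}$-tableau consistency
procedure, and a corrected query answering theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the KE$^{\gamma}$-tableau consistency procedure of
Cantone, Nicolosi-Asmundo, and Santamaria is sound and complete. The procedure
is unchanged, and it acts on the sets of universal clauses, with at least one
individual name, that represent knowledge bases of the description logic $\DL$.
Each of its steps, including the elimination of an equation, preserves
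satisfiability in both directions, so only the final branches need inspection.

The companion theorem, that the query procedure returns exactly the answer set,
is false as stated. We give two counterexamples and prove its soundness half.
We then show that the whole answer set is obtained if excluded-middle clauses
are added to the input and each output is read modulo the equalities that it
records.
\end{abstract}

\section{Introduction}

Decidable fragments of set theory are convenient targets for the translation of
description logics, since concepts can be treated as sets and roles as sets of
pairs. The stratified fragment $\flqsr$ \cite{CN13} plays this part for the
logic $\DL$, whose knowledge bases (KBs) become conjunctions of literals and
universally quantified clauses.

Cantone, Nicolosi-Asmundo, and Santamaria described this translation in
\cite{CNS16}, together with a query procedure based on the KE calculus of
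D'Agostino and Mondadori \cite{DM94}. In \cite{CNS17} they allowed query
variables for concepts and roles, which gives the \emph{Higher-Order Conjunctive
Query Answering} (HOCQA) problem. In \cite{CNS18} they moved the instantiation
of quantifiers into the elimination rule, obtaining the KE$^{\gamma}$-tableau.
The resulting reasoner is developed further in
\cite{CNS18b,CNS21}.\footnote{Our comparisons and counterexamples refer to the
text of \cite{CNS18}. We have not had access to the proofs in the journal
article \cite{CNS21}.}

The correctness result of \cite{CNS18} has two parts. Its Theorems 1 and 2 say
that the input is satisfiable if and only if the computed tableau is not closed.
One direction is derived from a semantic invariant of the loop that handles
equality, followed by a preservation lemma. For the other, a quotient model is
built and checked against seven kinds of formula. Theorem 3 of \cite{CNS18} says
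that matching a query against the open branches yields its answer set.

In this paper we prove the first part, at full strength, by one chain of
equivalences (Theorem~\ref{thm:cons}). The point is that eliminating an equation
is a \emph{reversible} step. We may therefore wait until all nontrivial
equations have disappeared before looking for a model, and by then every name
can denote itself. Neither the semantic loop invariant nor the verification of a
quotient is needed.

The second part cannot be proved as stated, because it is false
(Section~\ref{sec:remarks}). However, a query can be carried along the same
chain of equivalences. This proves the soundness half of the claim. It also
proves completeness, up to the equalities recorded in the output, once suitable
tautologies have been added to the input (Theorem~\ref{thm:query}).

The ingredients are classical. Reading a tableau as the disjunction of its
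branches, and reading a model off a saturated branch (Hintikka's lemma), are
standard \cite{Smu68}. Our treatment of equations is the one-point rule,
familiar as variable elimination in unification \cite{MM82}. Our contribution is
the shorter argument obtained by combining them, and the correction. The proofs
use no result from the cited papers.

\section{Preliminaries}

\subsection{The set-theoretic fragment}

We use variables $x,y,z,\ldots$ of sort 0 and variables $X^1$, $X^3$ of sorts 1
and 3. The \emph{atoms} are
\[
x=y,\qquad x\in X^1,\qquad \langle x,y\rangle\in X^3 .
\]
A \emph{literal} $t$ is an atom or a negated atom, and $\bar t$ is its
complement. A \emph{clause} is a formula
\[
(\forall z_1)\ldots(\forall z_j)(\beta_1\vee\ldots\vee\beta_n),
\]
where $j\geq 0$, $n\geq 1$, and the $\beta_i$ are literals. Variables that are
quantified are never also used free, so substitutions cause no capture. We write
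$\{y/x\}$ for the replacement of $y$ by $x$ and $\epsilon$ for the empty
substitution. Substitutions are composed from left to right.

An \emph{interpretation} $(D,M)$ consists of a nonempty set $D$ and values
$Mx\in D$, $MX^1\subseteq D$, and $MX^3\subseteq\mathcal P(\mathcal P(D))$.
Pairs are Kuratowski pairs, quantifiers range over $D$, and $=$ and $\in$ have
their usual meaning. We identify a conjunction with the set of its conjuncts.

Let $W$ be a set of variables of sort 0. A \emph{$W$-instance} of the clause
above is a set $\{\beta_1\tau,\ldots,\beta_n\tau\}$, where $\tau$ maps
$z_1,\ldots,z_j$ into $W$. A set of literals and clauses is \emph{fulfilled over
$W$} if it meets every $W$-instance of each of its clauses. It is \emph{closed}
if it contains two complementary literals or a literal $\neg(x=x)$, and
\emph{open} otherwise.

\subsection{The reasoning problems}

An \emph{input} is a finite set $\phi$ of literals and clauses. Its free
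variables are called \emph{names}, and $V$ is the set of names of sort 0. We
require $V\neq\emptyset$.\footnote{This is tacit in \cite{CNS18}, where the
universe of the model is an image of $V$. Without it, no rule would apply to the
unsatisfiable pair $(\forall z)(z\in X^1)$, $(\forall z)\neg(z\in X^1)$. It can
always be arranged by adding a literal $x=x$.} A literal is \emph{ground} if all
its variables are names. The theorems of \cite{CNS18} concern the inputs
$\phi_{\mathcal{KB}}$ that translate $\DL$-KBs. We allow all inputs, and so do
not need the translation.

A \emph{query} is a conjunction $\psi=q_1\wedge\ldots\wedge q_d$ of literals.
Those of its variables that are not names are its \emph{query variables}; they
may have any of the three sorts. A \emph{candidate} is a substitution $\rho$
that replaces each query variable by a name of the same sort. As in
\cite{CNS17,CNS18}, $\rho$ is an \emph{answer} if $\phi\cup\psi\rho$ is
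satisfiable. The HOCQA problem asks for the set of all answers.

\section{The KE$^{\gamma}$-tableau procedures}

We first recall the two procedures of \cite{CNS18}, treating branches as sets of
formulae. The procedure \Cons\ has two phases.

\paragraph{Expansion.}
Start from the single branch $\phi$. A step takes a branch $\vartheta$ and a
$V$-instance $C$ of a clause of $\phi$ with $C\cap\vartheta=\emptyset$, and
applies one of two rules.
\begin{itemize}
\item \emph{E$^{\gamma}$-rule.} If, for some $t\in C$, the complements of all
the other members of $C$ are in $\vartheta$, replace $\vartheta$ by
$\vartheta\cup\{t\}$.
\item \emph{PB-rule.} Otherwise choose $t\in C$ with $\bar t\notin\vartheta$,
and replace $\vartheta$ by the two branches $\vartheta\cup\{t\}$ and
$\vartheta\cup\{\bar t\}$.
\end{itemize}
The phase ends with a set $\B$ of branches, each of them closed or fulfilled
over $V$. The listing in \cite{CNS18} groups the steps by clause and splits on
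the first eligible literal. Our proofs apply to any order.

\paragraph{Elimination of equations.}
Fix a total order $<$ on $V$ and treat each open $\vartheta\in\B$ as follows. As
long as the current branch contains an equation between two names $x<y$, apply
$\{y/x\}$ to it. Let $\sigma_\vartheta$ be the composition of these
substitutions. A name that has been replaced never reappears, so
$\sigma_\vartheta$ fixes the names in $\vartheta\sigma_\vartheta$.\footnote{The
listing in \cite{CNS18} runs this loop on the equations alone, applies the whole
accumulated substitution to them at each pass, and updates the branch at the
end. The result is the same: since replaced names are gone, only the newest
factor has any effect at each pass.} For closed $\vartheta\in\B$, put
$\sigma_\vartheta=\epsilon$. The resulting tableau is
\[
\T=\{\vartheta\sigma_\vartheta:\vartheta\in\B\},
\]
and it is \emph{closed} if all its branches are.

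\medskip
The procedure \Ans\ explores a decision tree for each open branch
$\vartheta\sigma$ of $\T$, where $\sigma=\sigma_\vartheta$.\footnote{Here we
follow the description and the proofs in \cite{CNS18}. The listing there also
stores branches that become closed only under $\sigma_\vartheta$; these must be
skipped.} The root, at level 0, is $\epsilon$. The children of a node $\sigma'$
at level $i<d$ are all the extensions $\sigma''$ of $\sigma'$ to the query
variables of $q_{i+1}$ such that $q_{i+1}\sigma\sigma''\in\vartheta\sigma$. Each
node $\sigma'$ at level $d$ gives the \emph{output} $\sigma\sigma'$.

\subsection{Correctness of the procedures}

Two lemmas do the work. The set $\Gamma$ in the first one will be empty for
consistency, and will be the instantiated query for HOCQA.

\begin{lemma}\label{lem:rev}
Let $\Gamma$ be a set of ground literals. Then $\phi\cup\Gamma$ is satisfiable
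if and only if $(\vartheta\cup\Gamma)\sigma_\vartheta$ is satisfiable for some
$\vartheta\in\B$.
\end{lemma}

\begin{proof}
The E$^{\gamma}$-rule adds to a branch one of its consequences, and the PB-rule
divides the models of a branch between two extensions of it. Hence $\phi$ is
equivalent to the disjunction of the branches in $\B$, and $\phi\cup\Gamma$ is
satisfiable if and only if some $\vartheta\cup\Gamma$ is.

Next, if a set $S$ contains an equation between distinct names $x$ and $y$, then
$S$ is satisfiable if and only if $S\{y/x\}$ is. Indeed, the two sets have the
same truth value whenever $Mx=My$. This condition holds in every model of $S$,
and it can be imposed on any model of $S\{y/x\}$ by resetting $My$, because $y$
does not occur in $S\{y/x\}$. Starting from $S=\vartheta\cup\Gamma$, apply this
to the factors of $\sigma_\vartheta$ in turn. \qed
\end{proof}

\begin{lemma}\label{lem:leaf}
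A branch of $\T$ is satisfiable if and only if it is open.
\end{lemma}

\begin{proof}
A closed branch has no model. Let $\vartheta\sigma$ be open, where
$\sigma=\sigma_\vartheta$, and put $D=V\sigma$. Then $\vartheta$ is open, hence
fulfilled over $V$. Every $D$-instance of a clause $\chi\sigma$ is the image
under $\sigma$ of a $V$-instance of $\chi$, so $\vartheta\sigma$ is fulfilled
over $D$.

Take $D$ as the universe, let each name in $D$ denote itself, and put
\[
MX^1=\{x:(x\in X^1)\in\vartheta\sigma\},\qquad
MX^3=\{\langle x,y\rangle:(\langle x,y\rangle\in X^3)\in\vartheta\sigma\}.
\]
All equations in $\vartheta\sigma$ have the form $x=x$. Thus an atom over $D$ is
true exactly when it lies in $\vartheta\sigma$ or has the form $x=x$. As
$\vartheta\sigma$ is open, all its literals are therefore true. Its clauses are
true as well, since each of their $D$-instances contains one of these
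literals. \qed
\end{proof}

We obtain Theorems 1 and 2 of \cite{CNS18} together.

\begin{theorem}\label{thm:cons}
An input $\phi$ is satisfiable if and only if $\T$ is not closed.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rev} with $\Gamma=\emptyset$, $\phi$ is satisfiable if and
only if some branch of $\T$ is. By Lemma~\ref{lem:leaf}, this means that some
branch of $\T$ is open. \qed
\end{proof}

For queries, the statement in \cite{CNS18} needs two amendments;
Section~\ref{sec:remarks} shows that neither suffices alone. First, an output
uses only one representative of the names that its branch has identified. We say
that the output $\sigma\sigma'$ \emph{covers} a candidate $\rho$ if
\[
v\rho\sigma=v\sigma'\quad\text{for every query variable } v.
\]
This can be read off the output, whose restrictions to names and to query
variables are $\sigma$ and $\sigma'$. If $\sigma=\epsilon$, the output covers
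only itself.

Second, a branch may be silent about a literal of the query. Let $\EM$ consist
of the excluded-middle clauses
\[
(\forall z)\bigl(z\in X^1\vee\neg(z\in X^1)\bigr),\qquad
(\forall z)(\forall z')\bigl(\langle z,z'\rangle\in X^3\vee
\neg(\langle z,z'\rangle\in X^3)\bigr)
\]
for all names $X^1$ and $X^3$, together with
$(\forall z)(\forall z')(z=z'\vee\neg(z=z'))$ if equality occurs in $\psi$.

\begin{theorem}\label{thm:query}
Let $\phi$ be an input and $\psi$ a query.
\begin{enumerate}
\item[(a)] For every output $\mu$ of \Ans, the set $\phi\cup\psi\mu$ is
satisfiable, and every candidate covered by $\mu$ is an answer.
\item[(b)] If the two procedures are run on $\phi\cup\EM$ in place of $\phi$,
then the candidates covered by the outputs are exactly the answers to $\psi$
with respect to $\phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\sigma$ stands for $\sigma_\vartheta$. The decision tree of an open
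branch $\vartheta\sigma$ tries every extension at every level. So, by induction
on $i$, its nodes at level $i$ are exactly the substitutions for the query
variables of $q_1,\ldots,q_i$ that send $q_1\sigma,\ldots,q_i\sigma$ into
$\vartheta\sigma$. Its outputs are thus the substitutions $\sigma\sigma'$ such
that $\sigma'$ is a candidate and
\begin{equation}\label{eq:match}
\psi\sigma\sigma'\subseteq\vartheta\sigma .
\end{equation}

(a) Let $\mu=\sigma\sigma'$ come from $\vartheta\sigma$. Let $\Gamma$ be either
$\psi\mu$, or $\psi\rho$ for a candidate $\rho$ covered by $\mu$. In both cases
$\Gamma\sigma=\psi\mu\subseteq\vartheta\sigma$. Hence
$(\vartheta\cup\Gamma)\sigma=\vartheta\sigma$, which is satisfiable by
Lemma~\ref{lem:leaf}. By Lemma~\ref{lem:rev}, so is $\phi\cup\Gamma$.

(b) Adding $\EM$ changes neither the names nor the models of $\phi$, so we may
assume $\EM\subseteq\phi$. By (a), it remains to cover a given answer $\rho$.
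Lemma~\ref{lem:rev} provides $\vartheta\in\B$ with
$(\vartheta\cup\psi\rho)\sigma$ satisfiable. In particular, $\vartheta\sigma$ is
open and $\vartheta$ is fulfilled over $V$. For each $t\in\psi\rho$, the set
$\{t,\bar t\}$ is a $V$-instance of a clause in $\EM$, so it meets $\vartheta$.
Satisfiability rules out $\bar t\in\vartheta$. Hence
$\psi\rho\subseteq\vartheta$. Define the candidate $\sigma'$ by
$v\sigma'=v\rho\sigma$. Then
$\psi\sigma\sigma'=\psi\rho\sigma\subseteq\vartheta\sigma$, which is
\eqref{eq:match}. So $\sigma\sigma'$ is an output, and it covers $\rho$. \qed
\end{proof}

If equality occurs in neither $\phi$ nor $\psi$, then every $\sigma_\vartheta$
is empty, and the set of outputs in (b) is literally the answer set.

\subsection{Termination of the procedures}

Each expansion step adds a new ground literal to each of the one or two branches
that it produces. There are finitely many ground literals, so expansion stops.
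Each elimination step removes a name from its branch. Finally, the decision
trees are finitely branching and have depth at most $d$.

\subsection{Complexity issues}

Suppose that $\phi$ consists of $p$ literals and $m$ further clauses, each with
at most $r$ quantifiers and $\ell$ disjuncts. Put $k=|V|$ and $N=m\ell k^r$. The
$V$-instances of these $m$ clauses involve at most $N$ atoms, and no branch
splits twice on the same atom. Hence $|\B|\leq 2^N$, and an open branch has at
most $p+N$ literals. The decision trees are therefore explored with at most
$d\,(p+N)^d\,2^N$ comparisons of literals. Each output covers at most $k^{2d}$
candidates.

If there are $s$ names of sorts 1 and 3, the same bounds hold for $\phi\cup\EM$
with $N+(s+1)k^2$ in place of $N$. The added clauses can enlarge a particular
tableau exponentially. Still, the answer set is computed in doubly exponential
time, and in exponential time for bounded $r$, which are the worst-case
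guarantees given in \cite{CNS18}.

\section{Remarks on different versions of the query theorem}\label{sec:remarks}

Theorem 3 of \cite{CNS18} asserts that the set of outputs, computed from $\phi$
itself, is the answer set. This fails for two independent reasons.

\begin{example}\label{ex:eq}
Let $\phi$ be any satisfiable input containing $x_a=x_b$ and $x_a\in X^1_A$,
such as the translation of the KB $\{a=b,\ a:A\}$. Let $\psi$ be $v\in X^1_A$.
Both $\{v/x_a\}$ and $\{v/x_b\}$ are answers. The larger of the two names is
eliminated on every open branch, so no output sends $v$ to it. This remains so
whatever other conjuncts $\phi$ has, including the side constraints of the
translation and the clauses of $\EM$.
\end{example}

Passing from outputs to covered candidates removes this defect, but not the next
one.

\begin{example}\label{ex:silent}
Take the formula displayed in Example 1 of \cite{CNS18}. Writing $a,b,L,P$ for
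the variables that represent \textit{Italy}, \textit{Rome}, \textit{locatedIn},
and \textit{isPartOf}, its conjuncts are
\begin{gather*}
\neg(\langle a,b\rangle\in L),\qquad (\forall z)(\langle z,z\rangle\in P),\\
(\forall z)(\forall z')\bigl(\neg(\langle z,z'\rangle\in L)\vee
\langle z,z'\rangle\in P\bigr).
\end{gather*}
Let $\psi$ be $\langle a,b\rangle\in Y^3$, with query variable $Y^3$. Then
$\{Y^3/P\}$ is an answer: let $L$ be empty and let $P$ contain all pairs.

The only $V$-instance of the two quantified clauses that mentions the pair
$\langle a,b\rangle$ is
$\{\neg(\langle a,b\rangle\in L),\ \langle a,b\rangle\in P\}$. It already meets
the initial branch, so no step ever uses it. There are no equations. Hence no
branch of $\T$ contains a positive literal about $\langle a,b\rangle$, and there
is no output at all, in whatever order the steps are taken.
\end{example}

The proof in \cite{CNS18} assumes that the satisfiability of $\phi\cup\psi\rho$
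can be tested on one canonical model for each branch. Such a model makes false
every membership atom that the branch leaves undecided. In
Example~\ref{ex:silent}, the answer requires one of these atoms to be true.

One can also keep the original tableau and change the test instead. \emph{A
candidate $\rho$ is an answer if and only if, for some open $\vartheta\in\B$,
eliminating the equations of $\vartheta\cup\psi\rho$ leaves an open set.}
Indeed, by the first paragraph of the proof of Lemma~\ref{lem:rev}, $\rho$ is an
answer exactly when one of these sets $\vartheta\cup\psi\rho$ is satisfiable.
Each of them is an input that is already fulfilled over $V$, so
Theorem~\ref{thm:cons} applies to it with no expansion steps.

\section{Conclusions and future work}

Soundness and completeness of the KE$^{\gamma}$-tableau consistency procedure
follow from two facts: its steps are reversible, and an open final branch
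describes a model of itself. The same facts show that the query procedure is
sound. They also show that it is complete, modulo the recorded equalities, once
excluded-middle clauses are added.

We have described two ways of recovering the missing answers. One enlarges the
tableau, and the other tests candidates against the original branches. Which of
them performs better on real ontologies is a question for experiment.

\end{document}
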